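\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Ed}{E_{\mathsf{d}}}
\newcommand{\Es}{E_{\mathsf{s}}}
\newcommand{\rec}{\mathsf{rec}}
\newcommand{\View}{\mathsf{View}}
\newcommand{\Sim}{\mathsf{Sim}}
\newcommand{\negl}{\mathsf{negl}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{A Short Privacy Proof for the
Filtering-with-Multiple-Encryption Protocol}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The FME (Filtering-with-Multiple-Encryption) protocol of Murakami, Sei,
and Eriguchi estimates frequencies over a large domain in the augmented
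shuffle model. Its main theorem asserts computational DP (Differential
Privacy) against either server, even when users collude. The existing
proof imports the privacy theorem of an earlier protocol and adds three
cryptographic reductions.

In this paper, we give a short, self-contained proof with the same
parameters. It rests on one observation: to either server, the victim
looks like one more dummy. Hence, the protocol can serve as its own
simulator, and only two vectors of dummy counts need a privacy analysis.
The theorem requires that the symbol $\bot$ for unselected items receive
dummies too. The original overview includes this step, but the original
pseudocode omits it. We show that the theorem is false without it.
\end{abstract}

\section{Introduction}
DP (Differential Privacy)~\cite{DR} limits what a data analysis reveals
about any one user. In the \textit{augmented shuffle model}~\cite{LNF},
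users only encrypt their inputs. A shuffler supplies the noise by sampling
the ciphertexts and mixing them with dummies before a data collector
decrypts them.

Adding dummies for every item is too costly when the domain is large. The
FME (Filtering-with-Multiple-Encryption) protocol~\cite{FME} therefore has
two stages. The first selects popular items from a noisy histogram of hash
values. The second counts the selected items and maps all others to a
symbol $\bot$. Nested encryption lets one message per user serve both
stages. The main result of~\cite{FME} (Theorem~6 there) is that the
protocol provides CDP (Computational DP) at the sum of the two stages'
budgets, however many users collude.

The proof in~\cite{FME} starts from the privacy theorem for the LNF
(Local-Noise-Free) protocol~\cite{LNF}. It transfers that theorem to
hashed inputs, applies it to each stage, and composes the results. It then
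removes the encryption by one reduction for the data collector and two for
the shuffler. In this work, we replace this chain with a direct argument.

\subsection{Technical Overview}
\noindent\textbf{Our Proof.}~~In each stage, we count the victim among the
dummies. This gives two vectors $U$ and $V$, each consisting of independent
noise plus at most a single $1$. The pair $(U,V)$ provides DP because the
victim's input affects at most two coordinates of each vector. We then
\textit{drop the victim and rerun the protocol with dummy counts $U$ and
$V$}. Neither server can notice, since whatever separates the victim from
a dummy is encrypted under the other server's key.

\smallskip
\noindent\textbf{Technical Novelty.}~~The simplification comes from this
choice of simulator. One simulator and one reduction, with at most three
challenge ciphertexts, cover both servers. The other users' messages are
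never modified, so collusion needs no separate argument. We use no result
of~\cite{FME} or~\cite{LNF}.

\subsection{Our Contributions}
Our results are as follows:
\begin{itemize}
\item We prove the FME privacy theorem with its original hypotheses and
parameters, for every sampling probability, hash function, and filtering
rule (Theorem~\ref{thm:main}). The protocol we analyze adds second-stage
dummies for the selected items \textit{and for $\bot$}, following the
overview in~\cite[Sec.~VI-A]{FME}.
\item The pseudocode~\cite[Alg.~1]{FME} adds no such dummies for $\bot$.
We show that the theorem is false for that version
(Theorem~\ref{thm:attack}) and state what remains true for it
(Corollary~\ref{cor:printed}).
\end{itemize}
All proofs appear in Appendices~\ref{app:main} and~\ref{app:printed}.

\section{Related Work}
\noindent\textbf{Augmented Shuffle DP.}~~The closest work is~\cite{FME},
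whose Appendices~G and~H contain the only earlier argument for the theorem
that we know of. The binary input mechanism and the reading of dummies as
histogram noise are taken from~\cite{LNF}. Composing over the two affected
bins is also standard~\cite{LNF,GKMP}. A later study~\cite{FODP} designs
different algorithms for trusted processors and compares them with the FME
protocol.

\smallskip
\noindent\textbf{Simulation and Dummies.}~~Proving CDP by showing that a
view is indistinguishable from the output of a DP mechanism is due to
Mironov \textit{et al.}~\cite{MPRV}. Vuvuzela~\cite{Vuvuzela} and the
two-server histogram protocol of Bell \textit{et al.}~\cite{Bell} use
encrypted dummies to make the counts observed by a server private. We
follow the same general approach.

\smallskip
\noindent\textbf{Shared Sampling.}~~Feldman \textit{et al.}~\cite{FMT}
analyze batch sizes masked by dummies. They exchange a removed user for an
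additional dummy, and they stress that releases sharing sampling
randomness do not compose automatically. The two FME stages share their
sampling bits, a point that the composition step in~\cite{FME} does not
address. We handle it by averaging, an instance of the joint convexity
used in~\cite{BBG}.

\section{Preliminaries}
\subsection{Notations}
There are $n$ users, $d$ items, and $b$ hash values. We write
$[n]=\{1,\ldots,n\}$. A database is $D=(x_1,\ldots,x_n)\in[d]^n$. The
public hash function $h:[d]\to[b]$ is fixed or is drawn independently of
$D$. We write $\one_j$ for the unit vector at coordinate $j$.

\subsection{Differential Privacy}
For discrete random variables (or their laws), we write
$X\preceq_{\epsilon,\delta}X'$ if
$\Pr[X\in S]\le e^\epsilon\Pr[X'\in S]+\delta$ for every set $S$.
Integrating over the sets $S=\{f>t\}$, $t\in[0,1]$, gives
\begin{equation}
\E[f(X)]\le e^\epsilon\E[f(X')]+\delta
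\label{eq:post}
\end{equation}
for every function $f$ with values in $[0,1]$. A mechanism $\calM$ provides
$(\epsilon,\delta)$-DP if $\calM(D)\preceq_{\epsilon,\delta}\calM(D')$
whenever $D$ and $D'$ differ in one entry.

Let $\calD$ be a distribution on the non-negative integers, and let
$\beta\in[0,1]$. The \textit{binary input mechanism}~\cite{LNF} maps a bit
$t$ to $\calM_{\calD,\beta}(t)=at+z$, where $a\sim\mathrm{Ber}(\beta)$ and
$z\sim\calD$ are independent.

\subsection{Public-Key Encryption}
\label{sub:pke}
Let $\Ed$ and $\Es$ denote encryption under the independently generated
keys of the data collector and the shuffler, respectively. Each encryption
uses fresh coins, and plaintexts in the same layer have the same length.
As in~\cite{FME}, the scheme is correct and IND-CPA secure with security
parameter $\gamma$. We use the following equivalent form of IND-CPA
security~\cite[Thm.~11.6]{KL}. Consider an oracle that answers each pair
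$(m_0,m_1)$ of equal-length messages with an encryption of $m_\sigma$.
Given the public key and this oracle, no polynomial-time algorithm
distinguishes $\sigma=0$ from $\sigma=1$ with non-negligible advantage.

The privacy parameters do not depend on $\gamma$, and the protocol runs in
time polynomial in $\gamma$.\footnote{Expected polynomial time suffices,
which covers unbounded dummy counts. By Markov's inequality, a reduction
with expected time $T$ and advantage $1/p$ retains advantage $1/(2p)$ when
it is stopped after $4pT$ steps.}

\subsection{Threat Model}
\label{sub:threat}
The servers follow the protocol and do not collude with each other. The
attacker is one of them and targets a single user, the \textit{victim}.
In~\cite[Sec.~III-B]{FME}, the attacker observes the messages that its
server receives. We let $\View(D)$ consist of these messages, $h$, both
public keys, that server's secret key, the published output, and the inputs
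and encryption coins of \textit{all users other than the victim}.

Our goal is to show that
\begin{equation}
\begin{split}
&\Pr[\calA(\View(D))=1]\\
&\quad\le e^\epsilon\Pr[\calA(\View(D'))=1]+\delta+\negl(\gamma)
\end{split}
\label{eq:cdp}
\end{equation}
for every polynomial-time $\calA$ and all $D,D'$ that differ only in the
victim's entry, where $\negl$ is a negligible function. The view determines
the messages of any set of colluding users, both encrypted and in the
clear. Thus, (\ref{eq:cdp}) implies both $(\epsilon,\delta)$-CDP and
robustness to collusion with users, as defined
in~\cite[Defs.~1 and~4]{FME}.

\section{Privacy of the FME Protocol}
Section~\ref{sub:protocol} recalls the protocol, and
Section~\ref{sub:properties} states its privacy guarantee.
Section~\ref{sub:bot} explains why $\bot$ needs dummies.

\subsection{Protocol}
\label{sub:protocol}
The protocol $\calS$ has a sampling probability $\beta$ and dummy-count
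distributions $\calD_1$ and $\calD_2$. For $j\in[b]$ and
$y\in[d]\cup\{\bot\}$, a \textit{record} is
\[
\rec(j,y)=\langle\,\Ed[j],\ \Ed[\Es[\Ed[y]]]\,\rangle .
\]
\begin{enumerate}
\item User $i$ sends $\rec(h(x_i),x_i)$ to the shuffler.
\item The shuffler keeps each record independently with probability
$\beta$. For each $j\in[b]$, it draws $Z_j\sim\calD_1$ and adds $Z_j$ fresh
dummies $\rec(j,\bot)$. It sends the records to the data collector in
uniformly random order (\textit{list A}).
\item The data collector removes one layer from both components. It selects
$\Lambda^H\subseteq[b]$ as a function of the histogram of hash values and
sets $\Lambda=h^{-1}(\Lambda^H)$. Wherever the hash value is outside
$\Lambda^H$, it overwrites the second component with a fresh
$\Es[\Ed[\bot]]$. It returns $\Lambda$ and the second components in the
order received (\textit{list B}).
\item The shuffler discards the positions of its dummies and removes one
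layer from the rest. For each $j\in\Lambda\cup\{\bot\}$, it draws
$W_j\sim\calD_2$ and adds $W_j$ fresh dummies $\Ed[j]$. It sends the
ciphertexts in a new uniformly random order (\textit{list C}).
\item The data collector decrypts list C. It publishes $\Lambda$ and
estimates computed from the counts of the items in $\Lambda$.
\end{enumerate}

\subsection{Theoretical Properties}
\label{sub:properties}
\noindent\textbf{Privacy and Robustness.}~~The following
is~\cite[Thm.~6]{FME}, stated for $\calS$:

\begin{theorem}
\label{thm:main}
Assume that $\calM_{\calD_1,\beta}$ provides
$(\frac{\epsilon_1}{2},\frac{\delta_1}{2})$-DP and that
$\calM_{\calD_2,1}$ provides
$(\frac{\epsilon_2}{2},\frac{\delta_2}{2})$-DP. Let
$\epsilon=\epsilon_1+\epsilon_2$ and $\delta=\delta_1+\delta_2$. Then
$\calS$ satisfies (\ref{eq:cdp}) for either server and every victim. In
particular, it provides $(\epsilon,\delta)$-CDP and is robust to collusion
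with users.
\end{theorem}

\subsection{Necessity of Dummies for $\bot$}
\label{sub:bot}
The overview in~\cite[Sec.~VI-A]{FME} applies the second augmented shuffle
to both $\Lambda$ and $\bot$, as in our Step~4. However, lines 20--22
of~\cite[Alg.~1]{FME} loop over $\Lambda$ only. We denote the latter
version, in which $W_\bot=0$, by $\calS^\circ$. The two versions publish the
same estimates, and $\calS$ sends only $W_\bot$ additional ciphertexts.

The proof of~\cite[Lemma~1]{FME} treats the number of $\bot$'s in list C as
already known to the data collector. It is not, because the shuffler has
removed its dummies in the meantime. In $\calS^\circ$, this number is the
exact count of sampled users whose items were not selected.

This yields an attack. The filter in~\cite{FME} fixes a threshold $z_{th}$
with $\Pr_{z\sim\calD_1}[z\ge z_{th}]\le\alpha$. It selects the hash values
whose counts reach $z_{th}$, up to a limit of $l$ values.

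\begin{theorem}
\label{thm:attack}
Under the assumptions of Theorem~\ref{thm:main}, let $\beta=1$, $l=b$,
$n\ge z_{th}$, and $h(1)\ne h(2)$. Then $\calS^\circ$ does not provide
$(\epsilon^*,\delta^*)$-CDP against the data collector for any finite
$\epsilon^*$ and any
$\delta^*<1-e^{\epsilon_1/2}\alpha-\frac{\delta_1}{2}$.
\end{theorem}

For $\alpha=0.05$, $\epsilon_1=0.5$, and $\delta_1\le10^{-12}$, a setting
evaluated in~\cite{FME}, this bound exceeds $0.93$.
Theorem~\ref{thm:attack} concerns the pseudocode; we have not examined the
implementation. The $\bot$ entries are the only obstruction:

\begin{corollary}
\label{cor:printed}
Under the assumptions of Theorem~\ref{thm:main}, $\calS^\circ$ satisfies
(\ref{eq:cdp}) for the shuffler, and hence for the published output. It
also satisfies (\ref{eq:cdp}) for the data collector's view with the
encryptions of $\bot$ deleted from list C.
\end{corollary}

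\smallskip
\noindent\textbf{Limitations.}~~As in~\cite{FME}, a view does not contain
the coins that the server itself uses in Steps 2--4. This restriction
matters even for $\calS$. A data collector that stores the inner
ciphertexts it creates in Step~3 can recognize them in list C. A shuffler
that stores $Z$ knows all the dummy noise that protects $\Lambda$. Neither
our theorem nor the definition in~\cite{FME} covers such attackers.

\section{Conclusion}
We proved the privacy theorem for the FME protocol by counting the victim
as a dummy in both stages. The argument also shows why every value the
victim can take in the second stage, including $\bot$, needs dummies. A
natural next step is to protect against servers that retain their own
coins.

\appendices
\section{Computational DP of the FME Protocol}
\label{app:main}

\subsection{Basic Composition}
We use basic composition~\cite[App.~B]{DR} in the following form, and
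include its usual proof for completeness. Let $K_u$ be the law of $V$ given
$U=u$, and let $K'_u$ be the law of $V'$ given $U'=u$. If
$U\preceq_{\epsilon_1,\delta_1}U'$ and
$K_u\preceq_{\epsilon_2,\delta_2}K'_u$ for all $u$, then
\begin{equation}
(U,V)\preceq_{\epsilon_1+\epsilon_2,\,\delta_1+\delta_2}(U',V').
\label{eq:comp}
\end{equation}
Indeed, for a set $S$, let $S_u=\{v:(u,v)\in S\}$ and
$f(u)=\min\{1,e^{\epsilon_2}K'_u(S_u)\}$. Then $K_u(S_u)\le f(u)+\delta_2$,
so by (\ref{eq:post}),
\begin{align*}
\Pr[(U,V)\in S]
&\le e^{\epsilon_1}\E[f(U')]+\delta_1+\delta_2\\
&\le e^{\epsilon_1+\epsilon_2}\Pr[(U',V')\in S]+\delta_1+\delta_2 .
\end{align*}

\subsection{Proof of Theorem~\ref{thm:main}}
Fix the attacked server and the other users' inputs. Let the victim hold
$x$ in $D$ and $x'$ in $D'$. Consider a run on $D$. Let $a\in\{0,1\}$
indicate whether the victim is sampled, and let $R$ consist of $h$ and the
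other users' sampling bits. Write $x_\Lambda=x$ if $x\in\Lambda$ and
$x_\Lambda=\bot$ otherwise. Counting the victim among the dummies gives
\[
U=Z+a\one_{h(x)},\qquad V=W+a\one_{x_\Lambda}.
\]
The histogram in Step~3 is $U$ plus the hash histogram of the other sampled
users. Thus, $\Lambda$ is a function of $(R,U)$ that does not depend on
$x$. Let $L=(R,U,V)$, and define $L'=(R,U',V')$ in the same way for $D'$.

\begin{lemma}
\label{lem:counts}
$L\preceq_{\epsilon,\delta}L'$.
\end{lemma}

\begin{proof}
Since $R$ has the same law in both runs, we may fix it.

The bit $a$ enters only one coordinate of $U$. Hence, the coordinates of
$U$ are independent, with law $\calM_{\calD_1,\beta}(1)$ at $h(x)$ and
$\calM_{\calD_1,\beta}(0)$ elsewhere. The same holds for $U'$ with $h(x')$.
At most two coordinates differ in law, so composition gives
$U\preceq_{\epsilon_1,\delta_1}U'$.

Next, fix a value $u$, which determines $\Lambda$. Let $P_s$ be the law of
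$W+s$, where $s$ is zero or a unit vector indexed by $\Lambda\cup\{\bot\}$.
Under $P_s$, the coordinates are independent with laws
$\calM_{\calD_2,1}(s_j)$. Any two such vectors $s,s'$ differ in at most two
coordinates, so composition gives
\begin{equation}
P_s(S)\le e^{\epsilon_2}P_{s'}(S)+\delta_2
\quad\text{for all } s,s',S.
\label{eq:pairs}
\end{equation}
Given $\Lambda$, the vector $W$ is independent of $(a,Z)$. Hence, the law
$K_u$ of $V$ given $U=u$ is a mixture of the $P_s$, whatever $u$ reveals
about $a$. So is the law $K'_u$ of $V'$ given $U'=u$. (If a conditioning
event has probability zero, take $P_0$.) Averaging (\ref{eq:pairs}) over
$s$ with the weights of $K_u$ and over $s'$ with those of $K'_u$ gives
$K_u\preceq_{\epsilon_2,\delta_2}K'_u$. Now apply (\ref{eq:comp}).
\end{proof}

Define the simulator $\Sim(R,U,V)$ to run $\calS$ with the hash function
and sampling bits in $R$, with two changes:
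\begin{itemize}
\item the victim sends $\rec(1,\bot)$ and is not sampled;
\item the dummy counts are $U$ in Step~2 and $V$ in Step~4.
\end{itemize}
It outputs the attacker's view. This run has the same $\Lambda$ and the
same published output as the run that produced $(R,U,V)$. The algorithm
$\Sim$ does not use the victim's input, so it is the same for $D$ and $D'$.

\begin{lemma}
\label{lem:sim}
$\View(D)$ and $\Sim(L)$ are computationally indistinguishable, and so are
$\View(D')$ and $\Sim(L')$.
\end{lemma}

\begin{proof}
It suffices to treat $D$. The victim's record is $\langle c_0,c_3\rangle$,
where the ciphertexts are as follows. Each plaintext that is encrypted under
the key of the \textit{other} (non-attacking) server has a substitute.

\begin{center}
\begin{tabular}{l|c|c}
\hline
 & \multicolumn{2}{c}{Substitute if the attacker is}\\
Real ciphertext & the data collector & the shuffler\\
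\hline
$c_0=\Ed[h(x)]$ & -- & $1$\\
$c_1=\Ed[x]$ & -- & $\bot$\\
$c_2=\Es[c_1]$ & $\Ed[\bot]$ & --\\
$c_3=\Ed[c_2]$ & -- & $\Es[\Ed[\bot]]$\\
\hline
\end{tabular}
\end{center}

A reduction $\calB$ receives the other server's public key and the oracle
of Section~\ref{sub:pke}. It generates the attacker's key pair and creates
$c_0,\ldots,c_3$ in this order. Where the table lists a substitute, it
obtains the ciphertext by querying the pair (real plaintext, fresh
substitute). It then plays all parties on $D$ and outputs the attacker's
view. Whenever the other server would decrypt, $\calB$ uses the real
plaintext, which it recorded when it created the ciphertext. Thus, $\calB$
does not need the other secret key, and $L$, $\Lambda$, and the published
output do not depend on the oracle's bit $\sigma$.

If $\sigma=0$, then $\calB$ outputs $\View(D)$. We check that if
$\sigma=1$, then its output has exactly the law of $\Sim(L)$. Condition on
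$(R,a,Z,W)$. The other users are treated identically by $\calB$ and $\Sim$.

\textit{The data collector} receives lists A and C. If $a=0$, the victim
appears in neither. If $a=1$, the victim's entry in A is a fresh
$\rec(h(x),\bot)$, created independently of $c_1$. The victim's entry in C
is $c_1$ if $x\in\Lambda$, and is otherwise the $\Ed[\bot]$ created in
Step~3. In both cases, it is a fresh $\Ed[x_\Lambda]$ that is used nowhere
else in the view.

\textit{The shuffler} receives the users' records, $\Lambda$, and list B.
The victim's record is a fresh $\rec(1,\bot)$, created independently of
$c_2$. If $a=0$, the victim has no entry in B. If $a=1$, that entry is
$c_2$ or its replacement from Step~3. In both cases, it is a fresh
$\Es[\Ed[\bot]]$, just like the entry of any dummy.

Hence, in every list that the attacker receives, the victim contributes
exactly what the $a$ additional dummies of $\Sim$ contribute. The lists are
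shuffled uniformly in both runs, so the two views have the same law. The
lemma now follows from IND-CPA security.
\end{proof}

Let $f(\ell)=\Pr[\calA(\Sim(\ell))=1]$. By Lemma~\ref{lem:counts} and
(\ref{eq:post}),
\[
\E[f(L)]\le e^\epsilon\E[f(L')]+\delta .
\]
By Lemma~\ref{lem:sim}, the two expectations differ negligibly from
$\Pr[\calA(\View(D))=1]$ and $\Pr[\calA(\View(D'))=1]$, respectively. This
proves (\ref{eq:cdp}). \qed

\section{Proofs of Statements in Section~\ref{sub:bot}}
\label{app:printed}

\subsection{Proof of Theorem~\ref{thm:attack}}
Let the data collector output $1$ if some entry of list C decrypts to
$\bot$. In $\calS^\circ$ with $\beta=1$, this happens exactly when some user
holds an item outside $\Lambda$.

On $D'=(1,1,\ldots,1)$, the count of $h(1)$ is at least $n\ge z_{th}$.
Hence, $1\in\Lambda$, and the output is never $1$. On $D=(2,1,\ldots,1)$,
the count of $h(2)$ is $1+z$ with $z\sim\calD_1$. By DP of
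$\calM_{\calD_1,1}$,
\[
\Pr[2\in\Lambda]=\Pr[1+z\ge z_{th}]
\le e^{\epsilon_1/2}\alpha+\tfrac{\delta_1}{2}.
\]
Thus, the output is $1$ with probability at least
$1-e^{\epsilon_1/2}\alpha-\frac{\delta_1}{2}$. In contrast,
$(\epsilon^*,\delta^*)$-CDP would bound this probability by
$\delta^*+\negl(\gamma)$. \qed

\subsection{Proof of Corollary~\ref{cor:printed}}
The protocols $\calS$ and $\calS^\circ$ differ only in the encryptions of
$\bot$ in list C. The shuffler's view therefore has the same law in both.
So does the data collector's view once these entries are deleted, since
the remaining entries are still in uniformly random order. The deletion can
be performed efficiently with the secret key contained in the view, so
Theorem~\ref{thm:main} applies. \qed

\end{document}
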